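# Winding down re-training can end gaming in strategic classification with recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

Institutions re-train their classifiers, and the people being classified adapt in return. In the evolutionary model of Couto, Barsotti and Santos, algorithmic recourse can turn this feedback into endless cycles of improvement and faking, provided qualified users are not too common. What happens to these cycles if institutions gradually stop re-training? We let the re-training rate decay as $r_0(1+t/T)^{-\gamma}$ and consider any compact set of initial conditions that would cycle at rate $r_0$, with $T$ sufficiently large. For $0<\gamma\le 3/2$, almost all of them oscillate forever, even when the total amount of re-training is finite. For $\gamma>3/2$, every trajectory converges. Let $z^*$ be the average fraction of unqualified users who fake along the original cycles. If $3/2<\gamma\le 2-z^*$, then almost every initial condition in the set leads to a state with no faking and no social cost, although the schedule never observes the users. This window is exact: for every other exponent, some such compact set contains a volume of failures that does not vanish as $T\to\infty$.

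## Significance statement

Gaming is usually countered by better detection or by new incentives for applicants. We show that, in a model of credit lending with recourse, the timing of re-training can be enough. Freezing the classifiers on a fixed date is a gamble, because the result depends on the phase of the cycle. If fewer than half of the unqualified users fake on average, a suitable slow wind-down removes the gamble. The guarantee concerns the long run and requires institutions to keep to the schedule.

## 1 Introduction

Algorithms help to decide who receives a loan, a job or a university place. Applicants can respond by improving their qualifications or by misreporting them, a problem known as *strategic classification* [1]. Stricter thresholds protect institutions, but impose a social cost on qualified applicants [2]. *Algorithmic recourse* tells rejected applicants how they could be accepted [3].

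Couto, Barsotti and Santos (2025) study these forces with replicator dynamics for a population of institutions and two populations of users [4]. When strict institutions offer recourse, they find cycles. Leniency invites faking, faking provokes strictness, strictness rewards improvement, and improvement restores leniency. They also find that the re-training rate changes the basins of attraction, but not the average behaviour along a cycle. Their rate is constant in time. If it declines instead, do the cycles stop? And if they stop, are users left improving or faking?

Several works show that relative speeds matter. Evolving slowly can be an advantage between mutualists [5], and update frequencies determine who leads in strategic classification [6]. Cycling can be suppressed by rates that react to performance [7], by separated timescales with smoothed best responses [8], or by rates that differ within a population [9]. Periodic deployment schedules also affect stability [10]. These works concern equilibria and their stability. We ask which state is left behind when one population gradually stops adapting. That state need not be an equilibrium of the game.

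The closest mathematical work concerns the Emden–Fowler equation $\ddot u+t^{-\gamma}|u|^p\operatorname{sgn}u=0$. For $0<p<1$, the critical exponent for the existence of oscillatory solutions is $(p+3)/2$ [11, 12]. Our threshold $3/2$ is its counterpart for a saturating force, and we borrow Fowler's change of variables and the associated energy. That equation is symmetric under $u\mapsto-u$, so it favours neither sign. The recourse game is asymmetric. Our main result, which to our knowledge is new, gives the exact range of exponents in which this asymmetry selects one outcome from almost every cycling initial condition.

Section 2 presents the model and Section 3 the results. Section 4 discusses limitations. The appendices contain the proofs.

## 2 Model

### 2.1 The recourse game

We use the recourse scenario of [4]. An institution sets a **Medium** or a **High** threshold. A Good user can **Not adapt** or **Adapt**, and a Bad user can **Fake** or **Improve**. The payoffs of the institution and the user are as follows.

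| | Good: Not adapt | Good: Adapt | Bad: Fake | Bad: Improve |
|---|---|---|---|---|
| **Medium** | $\rho,\ b$ | $\rho,\ b-c_I$ | $-\lambda,\ b-c_F$ | $\rho,\ b-c_I$ |
| **High** | $0,\ 0$ | $\rho,\ b-c_I$ | $0,\ -c_F$ | $\rho,\ b-c_I$ |

Here $\rho,\lambda>0$ and $0<c_F<c_I<b$. A fraction $p_G$ of the users are Good. Throughout, we assume the condition for cycles,
$$0<p_G<\frac{\lambda}{\lambda+\rho}.$$
We put
$$A=\rho p_G,\qquad B=\lambda(1-p_G),\qquad x^*=\frac{b+c_F-c_I}{b},\qquad z^*=\frac AB .$$
Both $x^*$ and $z^*$ lie in $(0,1)$.

### 2.2 Evolutionary dynamics

Let $x$, $y$ and $z$ be the fractions playing **Medium**, **Not adapt** and **Fake** in their respective populations. The replicator equations are
$$
\begin{aligned}
\dot x&=r(t)\,x(1-x)(Ay-Bz),\\
\dot y&=y(1-y)\big(b(x-x^*)+c_F\big),\\
\dot z&=z(1-z)\,b(x-x^*).
\end{aligned}\tag{1}
$$
We replace the constant rate of [4] by the schedule
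$$r(t)=r_0(1+t/T)^{-\gamma},\qquad r_0,\,T,\,\gamma>0. \tag{2}$$
A large $T$ means a slow wind-down. The total amount of re-training, $\int_0^\infty r\,dt$, is finite exactly when $\gamma>1$.

Initial conditions lie in $(0,1)^3$, and "almost every" refers to Lebesgue measure. As in [4], the *social cost* is $1-y$. We call $(x,1,0)$ an *honest state*: it has no social cost, no faking and no false positives. We call $(x,1,1)$ a *gaming state*, and $(x^*,1,z^*)$ the *centre*.

### 2.3 An oscillator

Write $\operatorname{logit}u=\log\frac{u}{1-u}$ and set
$$\xi=\operatorname{logit}z-\operatorname{logit}z^*,\qquad \eta=\operatorname{logit}x-\operatorname{logit}x^*.$$
Then (1) becomes
$$\dot\xi=k(\eta),\qquad \dot\eta=-r\,\big(f(\xi)+g\big),\qquad \operatorname{logit}y=\xi+c_Ft+d, \tag{3}$$
where $d$ is constant along each trajectory, and
$$k(\eta)=b(x-x^*),\qquad f(\xi)=Bz-A,\qquad g=A(1-y).$$
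The function $f$ increases from $-a_-$ to $a_+$, where
$$a_-=Bz^*,\qquad a_+=B(1-z^*).$$
Thus $a_-$ measures the pull towards leniency when nobody fakes, and $a_+$ the pull towards strictness when every Bad user fakes. We write $\kappa=k'(0)>0$.

## 3 Results and discussion

### 3.1 Baseline: constant re-training

We first identify the initial conditions that cycle. Similar dynamics are known in costly signalling games [13], and this statement is only preparatory.

**Proposition 1.** *At the constant rate $r_0$, every trajectory either converges to a point $(x,0,0)$, or satisfies $y\to1$ and approaches a closed orbit or the centre. The initial conditions of the second kind form a nonempty open set $\mathcal B$.*

We call $\mathcal B$ the *cycling basin*. Suppose that re-training stops abruptly during a cycle. By (1), all Bad users end up faking if $x>x^*$ at that moment, and improving if $x<x^*$. Every cycle passes through both regions.

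### 3.2 When the cycles stop

**Theorem 1.** *Consider (1) with the schedule (2).*

*(a) Let $\gamma\le3/2$ and let $K\subset\mathcal B$ be compact. For all sufficiently large $T$, almost every trajectory from $K$ satisfies*
$$y\to1,\qquad \liminf_{t\to\infty}z=0,\qquad \limsup_{t\to\infty}z=1.$$

*(b) Let $\gamma>3/2$. For every $T>0$, every trajectory in $(0,1)^3$ converges.*

A wind-down with too small an exponent therefore amplifies the swings in user behaviour. For $1<\gamma\le3/2$, the institutions converge after a finite total amount of re-training. Yet Bad users keep alternating between almost universal faking and almost universal improvement.

### 3.3 Where the cycles stop

**Theorem 2.** *Consider (1) with the schedule (2), and let $\gamma>3/2$.*

*(a) Let $\gamma\le2-z^*$ and let $K\subset\mathcal B$ be compact. For all sufficiently large $T$, almost every trajectory from $K$ converges to an honest state.*

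*(b) Let $\gamma\le1+z^*$ and let $K\subset\mathcal B$ be compact. For all sufficiently large $T$, almost every trajectory from $K$ converges to a gaming state.*

*(c) Let $\gamma>\max\{2-z^*,1+z^*\}$. There are a compact $K\subset\mathcal B$ and $c>0$ such that, for all sufficiently large $T$, honest states and gaming states each attract a subset of $K$ of volume at least $c$.*

*In each case, $x_\infty=\lim_{t\to\infty}x(t)$ tends to $x^*$ as $T\to\infty$, uniformly on $K$.*

The two theorems cover every exponent, and give the following criterion.

**Corollary.** *The following are equivalent.*

1. *For every compact $K\subset\mathcal B$, the volume of initial conditions in $K$ that fail to converge to an honest state tends to zero as $T\to\infty$.*
2. *The exponent satisfies*
$$\frac32<\gamma\le 2-\frac{\rho\,p_G}{\lambda(1-p_G)}.$$

The window is nonempty exactly when $z^*<1/2$, that is, when $p_G<\lambda/(\lambda+2\rho)$. The parameters used in [4] are $\lambda=b=50$, $\rho=10$, $c_I=5$, $c_F=1$ and $p_G=0.5$. They give $x^*=0.92$, $z^*=0.2$ and the following outcomes.

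| Exponent | Outcome of a slow wind-down from the cycling basin |
|---|---|
| $0<\gamma\le1.5$ | endless swings between faking and improving |
| $1.5<\gamma\le1.8$ | no faking and no social cost |
| $\gamma>1.8$ | honesty and permanent gaming both occur |

To see where the thresholds come from, consider the system obtained when $\eta$ is small and $|\xi|$ is large:
$$\frac{d\xi}{d\tau}=\kappa\eta,\qquad \frac{d\eta}{d\tau}=\mp a_\pm\tau^{-\gamma}\quad\text{for }\pm\xi>0. \tag{4}$$
Take $\gamma>1$. At a zero of $\xi$, let $h$ be $|\eta|$ divided by the remaining re-training, $\tau^{1-\gamma}/(\gamma-1)$. A solution entering the side with force $a\in\{a_-,a_+\}$ never returns if $h\ge a$.

Now consider an excursion on that side whose starting and ending times have ratio $q\in(0,1)$. Integrating (4) shows that it starts with $h=a\phi_0(q)$ and ends with $h=a\phi_1(q)$, where
$$\phi_0(q)=(\gamma-1)\int_q^1\frac{\tau-q}{1-q}\,\tau^{\gamma-3}\,d\tau,\qquad
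\phi_1(q)=(\gamma-1)\int_q^1\frac{\tau-q}{1-q}\,\tau^{-\gamma}\,d\tau. \tag{5}$$
(The first formula uses the substitution $\tau\mapsto q/\tau$.) Hence $h$ grows from one zero to the next exactly when $\gamma>3/2$.

For $\gamma<2$, however, $\phi_1<(\gamma-1)/(2-\gamma)$. A period of improvement can then never be followed by permanent faking if
$$a_-\frac{\gamma-1}{2-\gamma}\le a_+,$$
which is the condition $\gamma\le2-z^*$. Inside the window, institutions always retain enough re-training to defeat the next wave of faking, but eventually too little to become lenient again. The appendices prove this for the full system (1), including both endpoints.

### 3.4 Effect on payoffs

Along a closed orbit at constant rate, the averages of $x$ and $z$ are $x^*$ and $z^*$. Every strategy present earns its population's mean payoff on average, because the logarithm of its frequency is periodic. Evaluating the payoffs of **High**, **Not adapt** and **Improve** gives the first row below.

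| | Institutions | Good users | Bad users |
|---|---|---|---|
| Cycle average | $\rho(1-p_G)(1-z^*)$ | $bx^*$ | $b-c_I$ |
| Honest limit, as $T\to\infty$ | $\rho(1-p_G)+\rho p_Gx^*$ | $bx^*$ | $b-c_I$ |

With the parameters above, the institutions' payoff rises from $4$ to $9.6$, while users lose nothing in the limit. Good users are still rejected with probability $1-x^*$, as they were on average during the cycles.

## 4 Conclusion

At a constant rate, the speed of re-training has no effect on the average amount of faking along the recourse cycles. A declining rate can remove faking altogether. Among slow power-law schedules, this succeeds throughout the cycling basin, in the sense of the Corollary, exactly when $3/2<\gamma\le2-z^*$. The result agrees with the view of slow adaptation as a form of commitment [5, 6], and shows that the manner of slowing down decides the outcome.

There are several limitations. The honest state reached is not a Nash equilibrium, since a **High** institution would gain by becoming **Medium**. Institutions must therefore keep to the schedule. We give no numerical bound on the required $T$ or on the time to convergence, and long waves of faking can precede the final state. We also assume infinite populations and a fixed environment. It would be useful to know how much of the window survives when a changing environment forces some re-training to continue.

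## Appendix A. Basic estimates

Write $s=t+T$, so that $r=r_0(s/T)^{-\gamma}$. Put $n=\gamma-1$ and $m=2-\gamma$. For $\gamma>1$, let
$$R(s)=\int_s^\infty r=\frac{rs}{n}.$$
Positive constants $c,C$ may change from line to line. They may depend on the game, $r_0$, $\gamma$ and $K$, but not on $T$ or on the small parameters $\varepsilon,\varepsilon_0$ below. Constants $C_M$ may also depend on $M$. In Lemma 3 and Appendix B.2, a single trajectory is fixed and constants may depend on it.

Define
$$P(\eta)=\int_0^\eta k,\qquad V(\xi)=\int_0^\xi f,\qquad E=P+rV.$$
For constant $r$ and $y=1$, $E$ is the usual conserved quantity of a cyclic $2\times2$ game [14].

The function $k$ is increasing and Lipschitz, with $|k|\le b$ and $|k(\eta)-\kappa\eta|\le C\eta^2$. We have $P\le\eta k$, and $P\to\infty$ as $|\eta|\to\infty$. On bounded sets, $P\asymp\eta^2$ and $|k|\asymp|\eta|$. Moreover,
$$V\asymp\min\{\xi^2,|\xi|\},\qquad V\le\xi f\le C_0V,\qquad \xi f-V\le C,$$
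and $|f(\xi)\mp a_\pm|\le Ce^{-|\xi|}$ for $\pm\xi\ge0$.

The *reflection* $(\xi,\eta,g)\mapsto(-\xi,-\eta,-g)$ preserves these properties and exchanges $a_+$ with $a_-$. We apply it only to arguments that use $g$ through bounds on $|g|$.

From (3),
$$\dot E=-\frac{\gamma rV}{s}-rkg\le r_0b\,g,\qquad \frac{d}{ds}\frac Er=\frac{\gamma P}{rs}-kg. \tag{6}$$
For fixed $d$, $\dot\xi$ does not depend on $\xi$, and $\dot\eta$ does not depend on $\eta$. The flow therefore preserves area in the $(\xi,\eta)$-plane.

### A.1 Proof of Proposition 1

At constant rate, $\dot E=-r_0kg$. Hence $G=E/(r_0A)+\log y-c_Ft$ satisfies $\dot G=-c_Fy$. Since $V\ge-A\xi-C$,
$$1-y=y\,e^{-\xi-c_Ft-d}\le Ce^{G-d}.$$
If $\int_0^\infty y=\infty$, this gives $y\to1$, and then exponential decay of $1-y$. So $E$ converges, and the trajectory approaches a level set of $E$ in the face $y=1$. This is a closed orbit or the centre.

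If $\int_0^\infty y<\infty$, then $y\to0$ because $\dot y$ is bounded. By (3), $z\le y$ eventually. Thus $z\to0$, $\dot\eta$ is integrable, and $x$ converges.

Finally, suppose that $E\le E_0$ and $1-y\le\vartheta\le1/2$ at time $t_0$. While $E\le E_0+1$, $\xi$ is bounded, so (3) gives $g\le C\vartheta e^{-c_F(t-t_0)}$, with $C$ depending on $E_0$. For small $\vartheta$, $E$ then never reaches $E_0+1$. Such states lie in $\mathcal B$. Hence $\mathcal B$ is nonempty and, by continuous dependence, open. ∎

### A.2 The slow regime

The following lemma is a quantitative form of classical adiabatic estimates [15]. Put
$$\mu=\frac{\sqrt E}{rs},\qquad \nu=\frac1{s\sqrt r},\qquad Q_\theta=E-\theta\frac{\xi\eta}{s},\qquad Q=Q_{\gamma/3}.$$
When $E$ is bounded,
$$|\eta|\le C\sqrt E,\qquad |\xi|\le C\big(E/r+\sqrt{E/r}\big),\qquad |\xi\eta|/s\le CE(\mu+\nu). \tag{7}$$

**Lemma 1.** *Fix $E_1,c_0>0$, on which the constants may depend, and let $\theta=\gamma/(2C_0)$. There is $\delta_0>0$ such that the following hold whenever $s\ge1$, $E\le E_1$ and $\mu+\nu\le\delta_0$.*

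*(a) Both $Q_\theta$ and $Q$ lie in $[E/2,2E]$, and $s\dot Q_\theta\le-cQ_\theta+Csg$.*

*(b) If $E\ge c_0r$, then $s\dot Q/Q\ge-2\gamma/3-C(\sqrt E+\mu+sg)$.*

*If $\gamma>3/2$, there is also $\delta>0$ such that:*

*(c) Whenever $s\ge1$, $E\ge c_0r$ and $\sqrt E,\mu,sg\le\delta$, parts (a) and (b) apply and*
$$s\frac{d}{ds}\log\frac{Q}{(rs)^2}\ge c.$$

*Proof.* The comparison with $E$ follows from (7). For any $\theta$,
$$s\dot Q_\theta=-\gamma rV-\theta\eta k+\theta r\xi f+\theta\frac{\xi\eta}{s}+rg(\theta\xi-sk).$$
For $\theta=\gamma/(2C_0)$, the first three terms sum to at most $-\theta E$. The fourth is at most $\theta E/2$, and the last is at most $Csg$. This proves (a).

For $\theta=\gamma/3$, use $\xi f\ge V$ and $\eta k=2P+O(|\eta|^3)$. The first three terms sum to at least $-(2\gamma/3)E-CE^{3/2}$. If $E\ge c_0r$, then $\nu\le\mu/\sqrt{c_0}$, and the last term is $O(sgE)$. Dividing by $Q=E(1+O(\mu))$ proves (b).

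Part (c) follows because $(rs)^{-2}$ is proportional to $s^{2\gamma-2}$ and $2\gamma-2>2\gamma/3$. ∎

**Lemma 2.** *Let $K\subset\mathcal B$ be compact. There are $E_1$ and $C$ with the following property. For each $\varepsilon>0$ there is $M\ge2$ such that, for all sufficiently large $T$, every trajectory from $K$ satisfies*
$$E\le E_1\ \text{ and }\ g\le Ce^{-c_Ft/2}\quad(t\ge0),\qquad\qquad E\le\varepsilon^2\quad(s\ge MT).$$

*Proof.* Fix a point of $K$, and choose $E_0$ above the supremum of $E$ along its constant-rate trajectory. Given a small $\vartheta$, choose $t_0$ with $1-y(t_0)<\vartheta$ on that trajectory. For nearby initial conditions and large $T$, the scheduled trajectory also has $E<E_0$ and $1-y<\vartheta$ at $t_0$. By compactness, it suffices to treat one such neighbourhood.

While $t\ge t_0$, $s\le MT$ and $E\le E_0+1$, (7) gives $|\xi|\le C(s/T)^\gamma$. For $T$ large in terms of $M$ and $t_0$, this is at most $2C+c_F(t-t_0)/2$. By (3),
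$$g\le Ae^{-\operatorname{logit}y}\le C_1\vartheta\,e^{-c_F(t-t_0)/2}, \tag{8}$$
where $C_1$ depends on $E_0$ but not on $\vartheta$, $t_0$ or $M$. Choose $\vartheta$ so small that (6) and (8) let $E$ increase by less than $1/2$. Then these bounds hold up to $s=MT$.

On $[T,MT]$ we have $\mu+\nu\le C_M/T$. Integrating Lemma 1(a) gives
$$E\le C(T/s)^c, \tag{9}$$
with constants independent of $M$. Choose $M$ so that $E\le\varepsilon^2/2$ at $s=MT$.

We may assume $\varepsilon$ so small that $E\le\varepsilon^2$ implies $k\ge-c_F/2$. While $E\le\varepsilon^2$, $\operatorname{logit}y$ grows at rate at least $c_F/2$, so (8) continues to hold. By (6), the further increase of $E$ is at most $Ce^{-c_FT/2}$, which is below $\varepsilon^2/2$ for large $T$. The bounds therefore hold forever. ∎

In particular, (8) holds for all $t\ge t_0$, and (9) holds for as long as $\mu+\nu$ has stayed below $\delta_0$. Lemma 2 also proves the last sentence of Theorem 2.

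### A.3 Long-run alternatives

**Lemma 3.** *Let $\gamma\le2$ and $T>0$, and suppose that $g$ decays exponentially along a trajectory. Then one of the following holds:*

1. *the trajectory converges to the centre;*
2. *$\xi\to+\infty$ or $\xi\to-\infty$;*
3. *$E/r\to\infty$, $\liminf\xi=-\infty$ and $\limsup\xi=+\infty$.*

*The initial conditions in case 1 form a null set.*

*Proof.* By (6), $E$ is bounded and $E/r$ has a limit $L\in[0,\infty]$.

Suppose $L<\infty$. Then $\xi$ and $P/r$ are bounded, and $\int P/(rs)\,ds<\infty$. Consider
$$\frac d{ds}\frac{\xi\eta}{rs}=\frac{\eta k/r-\xi f-\xi g}{s}+n\frac{\xi\eta}{rs^2}.$$
As $\gamma\le2$, $\nu$ is bounded. Hence $\xi\eta/(rs)$ is bounded, and the last term is $O(\sqrt{P/r}/s)$. By Cauchy–Schwarz, its integral up to $s$ is $O(\sqrt{\log s})$. Since $V\le\xi f$ and $\eta k\le CP$, the integral of $E/(rs)$ up to $s$ is $O(\sqrt{\log s})$ too. Thus $L=0$, which gives case 1.

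Suppose $L=\infty$ and $\xi$ has arbitrarily late zeros. Late zeros are simple, since $P=E>0$ there. Between consecutive zeros there is an extremum of $\xi$, at which $V=E/r$. This gives case 3.

Otherwise $L=\infty$ and, by reflection, we may assume that $\xi<0$ eventually. Put $\Gamma(s)=\int_s^\infty r|g|$. Then $\eta-\Gamma$ is eventually nondecreasing. It cannot then be positive, since that would force $\xi\to+\infty$. So $\dot\xi\le C\Gamma$, which is integrable, and $\xi$ has a limit in $[-\infty,0]$. A finite limit would give $P/r\to\infty$. Then eventually $|\dot\xi|\ge\sqrt r$ with a fixed sign, which is impossible because $\int\sqrt r=\infty$. This gives case 2.

Finally, fix $d$ and $\varepsilon$. By area preservation, the initial points with $\xi^2+\eta^2\le\varepsilon^2$ for all $t\ge j$ have area at most $\pi\varepsilon^2$. The same holds for the increasing union over $j$. Let $\varepsilon\to0$ and integrate over $d$. ∎

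## Appendix B. Proof of Theorem 1

For $1<\gamma<2$, define the Emden–Fowler variables and energy
$$X=\frac{\xi}{rs^2},\qquad Y=\frac{\eta}{rs},\qquad W=\kappa\mu^2-\kappa mXY+\tfrac12m(m-n)X^2.$$
Equations (3) and (6) give
$$s\dot X=\frac{k}{rs}-mX,\qquad s\dot Y=nY-f-g,\qquad s\frac{d\mu^2}{ds}=\frac{2nP}{(rs)^2}-\frac{mV}{rs^2}-\frac{kg}{rs}.$$
Substituting $k=\kappa\eta+O(\eta^2)$ and $P=\kappa\eta^2/2+O(|\eta|^3)$ yields
$$s\dot W=(2\gamma-3)(\kappa Y-mX)^2+\kappa m\,\frac{\xi f-V}{rs^2}+O\Big(|\eta|(X^2+Y^2)+g(|X|+|Y|)\Big). \tag{10}$$

### B.1 Persistence for $\gamma\le3/2$

By Lemmas 2 and 3, it suffices to exclude $\xi\to\pm\infty$. If $\gamma\le1$, this would make $\eta$ unbounded, contradicting Lemma 2.

Let $1<\gamma\le3/2$, and apply Lemma 2 with a small $\varepsilon$. We have $\nu\le C/T$ for all $s$. By (7), $|Y|\le C\mu$ and $|X|\le C\mu(\mu+\nu)$. So there is $\delta_1\in(0,1)$ such that $W\asymp\mu^2$ whenever $\mu\le\delta_1$ and $T$ is large.

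At $s=MT$ we have $W\le C_M/T^2$. From then on, while $\mu\le\delta_1$, (10) gives
$$s\dot W\le C\min\{\varepsilon,rs\}\,W+C\nu^2+Cg.$$
Splitting the first integral below at $rs=1$, we find
$$\int_{MT}^\infty\min\{\varepsilon,rs\}\frac{ds}s\le C(1+\varepsilon\log T),\qquad \int_{MT}^\infty(\nu^2+g)\frac{ds}s\le\frac C{T^2}.$$
Gronwall's inequality gives $W\le C_MT^{-2+C\varepsilon}$. Choose $\varepsilon$ with $C\varepsilon\le1$. For large $T$, $\mu$ never reaches $\delta_1$, and
$$|\eta(s)|\le C_MT^{-1/2}R(s)\qquad(s\ge MT).$$
In particular $\eta\to0$. If $\xi\to\pm\infty$, then $\eta(s)=\int_s^\infty r(f+g)\sim\pm a_\pm R(s)$. For large $T$ this contradicts the last bound. ∎

### B.2 Convergence for $\gamma>3/2$

Since $r$ is integrable, $\eta$ has a finite limit $\eta_\infty$.

The derivative of $\operatorname{logit}y$ tends to $k(\eta_\infty)+c_F$. If this is nonzero, $y$ converges. If it is zero, $z$ decays exponentially and $\eta-\eta_\infty\le B\int_s^\infty rz$. The derivative of $\operatorname{logit}y$ is then bounded above by an integrable function, so $y$ again converges.

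If $\eta_\infty\ne0$, then $z$ converges. Suppose $\eta_\infty=0$. Then $|\eta|\le CR$ and $g$ decays exponentially. If $\gamma>2$, $R$ is integrable and $\xi$ converges. For $\gamma\le2$ it remains to exclude case 3 of Lemma 3, so assume that case holds.

If $\gamma=2$, then $E=P\le CR^2\le Cr$ at the zeros of $\xi$. This contradicts $E/r\to\infty$.

If $\gamma<2$, integrating $|\dot\xi|\le CR$ gives $|\xi|\le Crs^2$. Hence $X$, $Y$, $\mu$ and $W$ are bounded, and $E\to0$. The error in (10) is integrable against $ds/s$, and both main terms are nonnegative. So $Z=\kappa Y-mX$ satisfies $\int Z^2\,ds/s<\infty$. Since $s\dot Z$ is bounded, $Z\to0$. Therefore $\mu\to0$ along the zeros of $\xi$.

On the other hand, eventually $E\ge r$ and $\sqrt E,sg\le\delta$. By Lemma 1(c) with $c_0=1$, the quantity $Q/(rs)^2\in[\mu^2/2,2\mu^2]$ then increases whenever $\mu\le\delta$. Thus $\liminf\mu>0$, a contradiction. ∎

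## Appendix C. Proof of Theorem 2(a) and (b)

In case (a), $1/2<n<1$ and
$$a_-/m\le B. \tag{11}$$
By Lemmas 2 and 3 and Theorem 1(b), almost every trajectory from $K$ has $y\to1$ and $\xi\to\pm\infty$. We exclude $\xi\to+\infty$. Case (b) then follows by reflection, because $a_+/m\le B$ is equivalent to $\gamma\le1+z^*$.

Choose a small $\varepsilon_0$, then $\varepsilon$ much smaller than $\varepsilon_0$, and then $T$ large. Define $s_*$ by $R(s_*)=\varepsilon_0$. Since $s_*/T\to\infty$, Lemma 2 gives
$$|\eta|\le C\varepsilon\ \text{ and }\ |g|\le\varepsilon\quad(s\ge s_*),\qquad \int_{s_*}^\infty sr|g|\,ds\le1.$$
Also $sR(s)\ge cT^2$ for all $s\ge T$. We note that
$$|\xi|<1\ \text{ somewhere in }[s_*,2s_*]. \tag{12}$$
Otherwise $\eta$ would change by at least $c\varepsilon_0$ on that interval, contradicting $|\eta|\le C\varepsilon$.

Suppose now that $\xi\to+\infty$. Then $\eta_\infty\ge0$.

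**Step 1: the last crossing is fast.** By (12), there is a last time $s_2\ge s_*$ with $\xi=1$. For $s\ge s_2$,
$$\eta(s)\ge\int_s^\infty r(f+g)\ge cR(s).$$
Thus $R(s_2)\le C\varepsilon$, and so $s_2\ge8s_*$.

Go backwards from $s_2$. While $\xi\ge0$ and $s\ge s_2/2$, we have $\eta(s)\ge\eta(s_2)-\varepsilon R(s)\ge cR(s)$, and hence $\dot\xi\ge cT^2/s$. For large $T$, we therefore reach a zero of $\xi$ at some $s_1\in[s_2/2,s_2]$.

On $[s_1,\infty)$ we have $\xi\ge0$ and $\dot\xi\ge crs$. Using $\xi$ as the variable of integration gives $\int_{s_1}^\infty re^{-\xi}\,ds\le C/s_1$. Since $f\ge a_+-Ce^{-\xi}$ there,
$$\eta(s_1)\ge a_+R(s_1)-C/s_1. \tag{13}$$

**Step 2: no earlier history can supply this speed.** Let $s_*\le s\le s_1$. Using $f\ge-a_-$, $a_++a_-=B$ and (13),
$$\eta(s)\ge\ell(s)-\frac C{s_1}-\int_s^{s_1}r|g|,\qquad\text{where }\ \ell(s)=BR(s_1)-a_-R(s).$$
As $|\ell|\le BR$, and $k$ is increasing and Lipschitz,
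$$\dot\xi\ge\kappa\ell-CR^2-\frac C{s_1}-C\int_s^{s_1}r|g|. \tag{14}$$
We integrate (14) over $[s,s_1]$, writing $q=s/s_1$. Since $\int_s^{s_1}R=(s_1R(s_1)-sR(s))/m$, condition (11) gives
$$\int_s^{s_1}\ell\ge B\,sR(s)\,(1-q^n).$$
Since $0<2n-1<n$,
$$\int_s^{s_1}R^2=sR(s)^2\,\frac{1-q^{2n-1}}{2n-1}\le C\varepsilon_0\,sR(s)\,(1-q^n).$$
For $s\le u\le s_1$ we have $u-s\le(1-q)u$. So the last two terms of (14) contribute at most $C(1-q)\le C(1-q^n)/n$ in absolute value. As $\xi(s_1)=0$, we obtain
$$-\xi(s)\ge(1-q^n)\big[(\kappa B-C\varepsilon_0)\,sR(s)-C\big].$$
For $s\in[s_*,2s_*]$ we have $q\le1/2$. With $\varepsilon_0$ small and $T$ large, the right side exceeds $1$ throughout this interval. This contradicts (12). ∎

## Appendix D. Proof of Theorem 2(c)

Let $K$ consist of the initial conditions with $E\le1$ and $d\in[d_0,d_0+1]$, where $d_0$ is large. Then $K\subset\mathcal B$ by Appendix A.1, and (8) holds with $t_0=0$ and $\vartheta=O(e^{-d_0})$. For fixed $d$, the slice of $K$ is a convex disc $D$ around the origin of the $(\xi,\eta)$-plane. By (6) and (8), we can fix $d_0$ so that trajectories from $\partial D$ satisfy
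$$E\ge c_0r\ \text{ for all times},\qquad c_0=1/(2r_0).$$
All estimates below are uniform in $d$.

**Step 1: the image of $D$ covers a fixed rescaled ball.** Take $\delta$ from Lemma 1(c), and apply Lemma 2 with $\varepsilon=\delta$. For large $T$, we have $\mu<\delta$ on $[T,MT]$, and $\sqrt E,sg\le\delta$ afterwards.

Follow a trajectory from $\partial D$. By Lemma 1(c), $\mu$ first reaches $\delta$ at a finite time $\bar s>MT$, and $\mu\ge\delta/2$ from then on. On $[MT,\bar s]$, the same lemma gives $\mu\le2\delta(s/\bar s)^c$. Together with (9), this shows that
$$\int_{MT}^{\bar s}(\sqrt E+\mu+sg)\,\frac{ds}s\le C.$$
By Lemma 1(b), $Qr^{-2/3}$ decreases by at most a constant factor on this interval. At $s=MT$ it is at least $(c_0/2)(r_0M^{-\gamma})^{1/3}$. Hence $\delta^2(rs)^2=E\ge cr^{2/3}$ at $\bar s$. Equivalently, $r^2s^3\ge c_1$ at $\bar s$, for some $c_1>0$ independent of $T$.

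The function $r^2s^3$ decreases to zero. Let $S$ be the time at which it equals $c_1$, and let $r_S$ be the rate at that time. Then $S\ge\bar s$, so the image of $\partial D$ at time $S$ avoids the convex set $\{\mu<\delta/2\}$. This loop has never met the origin, so it still winds once around it. The image of $D$ therefore contains $\{\mu<\delta/2\}$.

Rescale by
$$\tau=s/S,\qquad \hat\xi=\xi/(r_SS^2),\qquad \hat\eta=\eta/(r_SS).$$
At $\tau=1$ we have $\mu^2\le C(\hat\eta^2+|\hat\xi|)$. So the rescaled image of $D$ contains a ball $U$ around the origin that is independent of $T$. Areas are related by $d\xi\,d\eta=c_1\,d\hat\xi\,d\hat\eta$.

**Step 2: a solution of (4) from $U$ ends in faking.** The functions in (5) are continuous, with $0<\phi_0<\min\{1,\phi_1\}$. As $q\to1$, $\phi_1\to0$. As $q\to0$, $\phi_1\to\Phi>1$, where $\Phi=n/m$ for $\gamma<2$ and $\Phi=\infty$ otherwise. The hypothesis on $\gamma$ says exactly that
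$$a_+<a_-\Phi\qquad\text{and}\qquad a_-<a_+\Phi. \tag{15}$$

Choose $h_0\in(a_+,a_-\Phi)$, and start from an upward zero crossing of (4) with $h=h_0$. By continuity of $\phi_1$, it is the end of an excursion in $\xi<0$. That excursion starts with a value $h_1<\min\{a_-,h_0\}$. By (15), we can continue backwards indefinitely, alternating sides and obtaining $h_0>h_1>h_2>\cdots>0$.

These values tend to zero. Otherwise the ratios $q$ would stay away from $1$, so $\phi_0/\phi_1$ would stay below a constant less than $1$, forcing geometric decay.

System (4) is invariant under $(\tau,\xi,\eta)\mapsto(\alpha\tau,\alpha^m\xi,\alpha^{-n}\eta)$, which preserves $h$. We may therefore place the crossing with value $h_j$ at $\tau=1$. For large $j$, this gives a reference solution that starts at a point $p$ in the interior of $U$. It has finitely many zeros, all simple, up to a time $\tau_0$ at which $\hat\eta=h_0\tau_0^{-n}/n$.

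**Step 3: return to the full system.** The rescaled equations are
$$\frac{d\hat\xi}{d\tau}=\frac{k(r_SS\,\hat\eta)}{r_SS},\qquad \frac{d\hat\eta}{d\tau}=-\tau^{-\gamma}\big(f(r_SS^2\hat\xi)+g\big).$$
As $T\to\infty$, we have $r_SS=\sqrt{c_1/S}\to0$ and $r_SS^2=\sqrt{c_1S}\to\infty$. Solutions through $U$ come from $K$, so $g\to0$ uniformly on $\tau\ge1$.

Take any sequence with $T\to\infty$ and starting points tending to $p$. The solutions are uniformly Lipschitz on $[1,\tau_0]$. Every uniform limit satisfies the first equation of (4) everywhere, and the second wherever $\hat\xi\ne0$. Such a solution is unique through simple zeros, so the limit is the reference solution.

Fix $h\in(a_+,h_0)$. It follows that there is a ball $U'\subset U$ around $p$ such that, for all large $T$, every solution from $U'$ has $\eta>hR$ at $s=S\tau_0$. Then
$$\eta_\infty\ge\Big(h-a_+-\sup_{s\ge S}|g|\Big)R(S\tau_0)>0.$$
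Hence $z\to1$, while $y\to1$ by Lemma 2.

By area preservation, these trajectories occupy area $c_1\operatorname{area}(U')$ in each slice $D$. Integrate over $d$. The change of variables from $(\xi,\eta,d)$ to $(x,y,z)$ has Jacobian bounded away from zero on $K$, so gaming states attract a volume bounded below independently of $T$.

Condition (15) is symmetric. Reflecting Steps 2 and 3 gives the same conclusion for honest states. ∎
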